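# The Cost of High Acceptance Rates in Importance Sampling for Regression-Adjusted Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li & Fearnhead (2018a) showed that regression adjustment gives a calibrated posterior at bandwidths so large that an importance sampler can accept almost every proposal. For such bandwidths, and regular, asymptotically normal summaries, we determine how much of this gain is lost to the importance weights. Unless the kernel is uniform, no importance sampler whose acceptance probability tends to one has Monte Carlo error $O\{(\log N)^{-1-\delta}\}$ from $N$ simulations, uniformly in the amount of data, for any $\delta>0$. For samplers whose weighted output approximates the unadjusted posterior, we find the exact trade-off between high acceptance and effective sample size. For Student proposals narrower than the bandwidth, we find the sharp number of simulations needed for consistency. Well below it, even with accurate regression coefficients, the adjusted output converges to a Pitman–Yor process and credible intervals undercover.

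**Keywords:** Approximate Bayesian computation; Effective sample size; Importance sampling; Local-linear regression; Pitman–Yor process.

## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, the cost of inference is usually measured in simulated datasets. Approximate Bayesian computation spends each one on a comparison between a simulated summary $s\in\mathbb R^d$ and the observed summary $s_{\rm obs}$. Given a prior $\pi$ for $\theta\in\mathbb R^p$, a kernel $K$ and a bandwidth $\varepsilon$, its target is
$$
\pi_\varepsilon(\theta,s)\propto\pi(\theta)f_n(s\mid\theta)K\{(s-s_{\rm obs})/\varepsilon\},\tag{1}
$$
where $f_n$ is the density of the summary of $n$ observations. An importance sampler draws $\theta$ from a proposal $q_n$ and simulates $s$. It accepts the pair with probability $K\{(s-s_{\rm obs})/\varepsilon\}$ and gives it weight $\pi(\theta)/q_n(\theta)$. The adjustment of Beaumont et al. (2002) then replaces $\theta$ by $\theta-\hat\beta(s-s_{\rm obs})$, where $\hat\beta$ is a matrix of regression coefficients.

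Suppose the summaries obey a central limit theorem at rate $a_n$. Without adjustment, calibration needs $\varepsilon_n=o(a_n^{-1})$, and then almost every simulation is rejected (Frazier et al., 2018; Li & Fearnhead, 2018a). With adjustment, Li & Fearnhead (2018a) show that $\varepsilon_n=o(a_n^{-3/5})$ suffices. If also $a_n\varepsilon_n\to\infty$, a well-centred proposal with scale $\sigma_n=o(\varepsilon_n)$ has acceptance probability tending to one. Together these results suggest that each simulation can be worth one draw from the posterior.

That conclusion depends on the weights. Li & Fearnhead (2018b) control the Monte Carlo variance when the proposal is as wide as the unadjusted posterior, and recommend Student proposals, but do not treat $\sigma_n=o(\varepsilon_n)$. Fearnhead & Prangle (2012) find the most efficient proposal when the acceptance rate is unconstrained. Thornton et al. (2017) avoid weights by changing the target. General lower bounds for importance sampling (Chatterjee & Diaconis, 2018) use test functions that depend on the weight. They do not settle the present question, because an adjusted draw is asymptotically independent of its weight.

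This paper determines how far a high acceptance rate can be turned into accuracy. For a non-uniform kernel, acceptance probability tending to one rules out any polynomial error bound that is uniform in $n$, whatever the proposal and the adjustment. If the weighted sample approximates (1), its effective size is at most a constant times the expected number of rejections. For narrow location-scale proposals the uniform kernel is no exception. Until the most extreme draws reach the scale of the bandwidth, $N$ normal proposals have effective size about $(2/p)\log N$, and $N$ Student proposals with $\nu$ degrees of freedom are worth $1+\nu/p$ independent draws.

These findings do not contradict the theorems of Li & Fearnhead (2018a), which treat the target and the acceptance rate separately. They limit what follows from combining them.

Our proofs draw on the theory of sums dominated by their largest terms (Darling, 1952; Breiman, 1965; Pitman & Yor, 1997), which Wolpert & Schmidler (2012) applied to harmonic mean estimators. The general lower bound rests on a quantitative form of a theorem of Kesten (1971), proved in Lemma 2.

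## 2. Notation and Set-up

Let $\theta_0$ be the true parameter and $\mathcal P=\{\theta:\pi(\theta)>0\}$. The dimensions $d\ge p$ are fixed. For a positive-definite matrix $\Lambda$, write $\|v\|_\Lambda^2=v^T\Lambda v$. The constant $C$ may change from line to line.

**Condition 1.** The prior density is bounded, and is continuous and positive at $\theta_0$.

**Condition 2.** The kernel is $K(v)=\bar K(\|v\|_\Lambda)$, where $\bar K$ is non-increasing, $\bar K(0)=1$, and $r^k\bar K(r)$ is bounded for every $k\geq0$. For some $r_0\in(0,\infty]$, $\bar K$ is positive and continuous on $[0,r_0)$ and vanishes beyond $r_0$.

**Condition 3.** There are a function $s(\theta)$, a $d\times p$ matrix $D$ of rank $p$, and a sequence $a_n\to\infty$ such that:

(i) for all $\theta\in\mathcal P$,
$$
\|\theta-\theta_0\|\le C\|s(\theta)-s(\theta_0)\|,\qquad \|s(\theta)-s(\theta_0)-D(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2;
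$$

(ii) each moment of $W=a_n\{s-s(\theta)\}$ is bounded uniformly in $n$ and $\theta\in\mathcal P$;

(iii) along every sequence $\theta\to\theta_0$, $W\to N(0,A)$ in distribution, with $A$ positive definite.

**Condition 4.** The bandwidth satisfies $a_n\varepsilon_n\to\infty$ and $a_n\varepsilon_n^2\to0$, and $W_{\rm obs}=a_n\{s_{\rm obs}-s(\theta_0)\}$ converges.

Condition 2 covers the Gaussian and Epanechnikov kernels. It also covers the *uniform* kernel, for which $\bar K=1$ on $[0,r_0)$. Condition 3 holds, for example, for the sample mean in a normal location model, so the effects below need no pathology in the model. The bandwidths in Condition 4 are those for which Li & Fearnhead (2018a, Theorem 2) obtain acceptance probability tending to one. Except in Proposition 2, the data are a fixed sequence and probabilities refer to the simulations.

Put $t=(\theta-\theta_0)/\varepsilon_n$ and
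$$
L(t)=K(Dt),\qquad T=\{t:\|Dt\|_\Lambda<r_0\},\qquad \psi=L\Big/\!\int L.
$$
Under (1), $t$ has limiting density $\psi$. Define
$$
I_0=D^TA^{-1}D,\qquad \beta_0=I_0^{-1}D^TA^{-1},\qquad \hat\theta_n=\theta_0+\beta_0\{s_{\rm obs}-s(\theta_0)\}.
$$
The large-sample form of the adjusted posterior found by Li & Fearnhead (2018a) is $N(\hat\theta_n,a_n^{-2}I_0^{-1})$.

By an *importance sampler* we mean the algorithm of Section 1, with independent draws from a density $q_n$ that is positive wherever the marginal of (1) is. Draws outside $\mathcal P$ are rejected. Let $\chi_i$ indicate acceptance of the $i$th of $N$ draws, and let $p_{\rm acc}$ be the expected fraction accepted. The weights $w_i\propto\chi_i\pi(\theta_i)/q_n(\theta_i)$ sum to one, or all vanish if nothing is accepted. The standardized output and the effective sample size are
$$
\hat P_n=\sum_{i=1}^Nw_i\delta_{z_i},\qquad z_i=a_nI_0^{1/2}\{\theta_i-\hat\beta(s_i-s_{\rm obs})-\hat\theta_n\},\qquad N_{\rm eff}=\Big(E\sum_{i=1}^Nw_i^2\Big)^{-1}.
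$$
A successful algorithm has $\hat P_n$ close to $N(0,I_p)$.

The effective sample size is in general only a rule of thumb (Kong, 1992). Here the squared weights give a lower bound on the Monte Carlo variance of the adjusted mean.

**Proposition 1.** *Assume Conditions 1–4, and let $\hat\beta$ be non-random with $\hat\beta\to\beta_0$. Suppose the $\theta_i$ are generated before any summaries, and the weights depend only on the $\theta_i$ and $\chi_i$. For any unit vector $e$ and compact $T_0\subset T$, uniformly in $N$,*
$$
{\rm var}\Big(\sum_iw_ie^Tz_i\Big)\ge\{1+o(1)\}\,E\sum_iw_i^2\mathbb 1(t_i\in T_0).
$$

## 3. Asymptotics of the Weighted Sample

### 3.1. General Proposals

Fix $x\in[1/2,1)$ and let the sampler run indefinitely. Say that a *takeover* occurs at step $N$ if the $N$th draw carries more than a fraction $x$ of the weight of the first $N$ draws. Let
$$
r_{n,N}={\rm pr}\Big(\max_{i\le N}w_i>x\Big),\qquad \psi_1=\int_{L=1}\psi .
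$$
For the Gaussian and Epanechnikov kernels $\psi_1=0$. Only the uniform kernel has $\psi_1=1$.

**Theorem 1.** *Assume Conditions 1–4.*

*(i) For any sequence of importance samplers, and any integers $N_n\ge1$ with $N_n(1-p_{\rm acc})\to0$,*
$$
\liminf_{n\to\infty}\ {\rm pr}(\text{a takeover occurs after step }N_n)\ge1-\psi_1^{(1-x)/x}.
$$

*(ii) If the kernel is not uniform, any sequence of importance samplers with $p_{\rm acc}\to1$ satisfies, for every $n_0$,*
$$
\sum_{N=1}^\infty\frac1N\sup_{n\ge n_0}r_{n,N}=\infty.
$$

*(iii) If the kernel is uniform, there are importance samplers with $p_{\rm acc}\to1$ and $N_{\rm eff}\ge p_{\rm acc}^2N/2$ for all $N$.*

Part (i) says that an apparently stable run can be misleading. With a Gaussian kernel and $p_{\rm acc}$ close to one, it is very likely that some later draw will take, say, 99% of the weight.

For part (ii), measure Monte Carlo error by the expected Kolmogorov distance between one marginal of the output and the continuous distribution it is meant to approximate. An atom of mass above $1/2$ makes that distance at least $1/4$. With $x=1/2$, the error is therefore at least $r_{n,N}/4$. So it cannot be $O\{(\log N)^{-1-\delta}\}$ uniformly in $n$ for any $\delta>0$. This applies to every adjustment that moves the points and keeps their weights, including nonlinear ones.

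### 3.2. Acceptance Rates and Effective Sample Size

We next allow more algorithms. A *sequential sampler* makes $N=N_n$ proposals, each of which may depend on everything seen so far. It simulates a fresh summary at each and accepts with probability given by the kernel. Its weights are arbitrary non-negative numbers that vanish at rejected draws and sum to at most one. This covers adaptive importance sampling and truncated or smoothed weights.

Call the sampler *faithful* if $E\sum_iw_ig(t_i)\to\int g\psi$ for every bounded continuous $g$. This is weaker than consistency for the unadjusted posterior. For $0\le\lambda\le1$, define
$$
J(\lambda)=\frac{\int\{L(1-\lambda L)\}^{1/2}}{\int L},\qquad \rho_0=\frac{\int L^{3/2}}{\int L^{1/2}}.
$$

**Theorem 2.** *Assume Conditions 1–4.*

*(i) Every faithful sequential sampler satisfies, for each $\lambda\in[0,1]$,*
$$
\liminf_{n\to\infty}\ N(1-\lambda p_{\rm acc})/N_{\rm eff}\ge J(\lambda)^2.
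$$
*Under the assumptions of Proposition 1, the same holds with $1/N_{\rm eff}$ replaced by ${\rm var}(\sum_iw_ie^Tz_i)$.*

*(ii) Let $N\to\infty$ and $\rho\in[\rho_0,1]$. Among faithful sequential samplers with $p_{\rm acc}\to\rho$, the largest possible limit of $N_{\rm eff}/N$ is*
$$
{\rm eff}(\rho)=\inf_{0\le\lambda<1}\frac{1-\lambda\rho}{J(\lambda)^2}.
$$

The maximum, ${\rm eff}(\rho_0)=J(0)^{-2}$, corresponds to the square-root proposal of Fearnhead & Prangle (2012). For the Gaussian kernel it is $2^{-p}$, at acceptance rate $3^{-p/2}$. Theorem 2 gives the cost of accepting more often than this. For a non-uniform kernel $J(1)>0$, and so
$$
N_{\rm eff}\le\{J(1)^{-2}+o(1)\}\times(\text{expected number of rejections}).\tag{2}
$$
The samplers constructed for Theorems 1(iii) and 2(ii) use knowledge of the model. Their purpose is to show that the bounds are sharp.

### 3.3. Location-Scale Proposals

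We now turn to the proposals used by Li & Fearnhead (2018a) to obtain $p_{\rm acc}\to1$. The results of this section include the uniform kernel.

**Condition 5.** The proposed values are $\theta_i=\mu_n+\sigma_nX_i$, where the $X_i$ are independent with a fixed density $q$, $\sigma_n=o(\varepsilon_n)$ and $\mu_n-\theta_0=O(\sigma_n)$.

For such a proposal to cover the target, the set $\{q>0\}$ must have infinite volume.

**Theorem 3.** *Assume Conditions 1–5.*

*(i) If $\{q>0\}$ has infinite volume, then $\sum_NN^{-1}\liminf_{n\to\infty}r_{n,N}=\infty$.*

*(ii) Let $q(y)\propto\exp(-\|y\|_\Sigma^\gamma)$, with $\gamma>0$ and $\Sigma$ positive definite. If $N\to\infty$ and $\sigma_n(\log N)^{1/\gamma}=o(\varepsilon_n)$, then*
$$
N_{\rm eff}\sim\frac\gamma p\log N,\qquad r_{n,N}\sim\frac{p(1-x)}{\gamma x\log N}.
$$

For a fixed shape, part (i) also excludes error bounds of the form $C(\log N)^{-1-\delta}+o(1)$ as $n\to\infty$. Part (ii) shows that the power of the logarithm is sharp. Normal proposals have $\gamma=2$. If $\varepsilon_n/\sigma_n$ grows like a power of $n$, part (ii) covers every diverging budget that is at most polynomial in $n$.

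Heavy tails are the usual protection against unstable weights. Suppose that $q$ is positive and
$$
q(y)/q_\infty(y)\to1,\qquad \|y\|\to\infty,\tag{3}
$$
where $q_\infty$ is positive and continuous away from zero, and homogeneous of degree $-(\nu+p)$ for some $\nu>0$. This includes every Student density with $\nu$ degrees of freedom.

We consider two choices of regression coefficient. It is *accurate* if $a_n\varepsilon_n(\hat\beta-\beta_0)\to0$ in probability, which is the property underlying Theorem 1 of Li & Fearnhead (2018a). It is *fitted* if it is the least squares slope computed from the sample, with an intercept and weights $w_i$.

To describe the limits, take a $(d-p)\times d$ matrix $G$ with $GD=0$ and $GAG^T=I_{d-p}$, and put $V_0=\lim GW_{\rm obs}$. For $0\le c<\infty$, let $\{Y_j\}$ be a Poisson process with intensity $q_\infty(y)L(cy)$, and set
$$
P_j=q_\infty(Y_j)^{-1}\Big/\sum_kq_\infty(Y_k)^{-1}.
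$$
Attach independent standard normal marks $(Z_j,V_j)\in\mathbb R^p\times\mathbb R^{d-p}$, and let $U_j=(Y_j,V_j-V_0)$. Let $B$ be the slope in the regression of $Z_j$ on $U_j$, with an intercept and weights $P_j$. Convergence of probability measures below is in the Wasserstein metric of order two.

**Theorem 4.** *Assume Conditions 1–5 and (3). Suppose $N\to\infty$, $\liminf a_n\sigma_n>0$ and $\sigma_nN^{1/\nu}/\varepsilon_n\to c\in[0,\infty]$. Let $\hat\beta$ be accurate or fitted.*

*(i) If $c=\infty$, then $\hat P_n\to N(0,I_p)$ in probability.*

*(ii) If $c<\infty$, then $\hat P_n$ converges in distribution to a random discrete measure. The limit is $\sum_jP_j\delta_{Z_j}$ for accurate coefficients and $\sum_jP_j\delta_{Z_j-BU_j}$ for fitted coefficients.*

*(iii) If $c=0$, then $\sum_jP_j\delta_{Z_j}$ is a Pitman–Yor process with discount $\alpha=\nu/(\nu+p)$, concentration zero and base measure $N(0,I_p)$.*

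Passing to subsequences shows that the algorithm is consistent if and only if $N(\sigma_n/\varepsilon_n)^\nu\to\infty$. The farthest proposal lies about $\sigma_nN^{1/\nu}$ from $\theta_0$. Until this distance exceeds the bandwidth, the kernel does not remove the draws with the largest weights, and a few of them dominate.

In case (iii), $E\sum_jP_j^2=1-\alpha$. With accurate coefficients, an estimated posterior probability therefore has the limiting variance of an average of $1+\nu/p$ independent draws. The calibration that regression adjustment was meant to provide is then lost.

**Proposition 2.** *Take the setting of Theorem 4 with $c=0$, but let the data be random and generated at $\theta_0$, with $\mu_n-\theta_0=O_p(\sigma_n)$. Consider the equal-tailed interval of nominal level $1-2\tau$, $0<\tau<1/2$, for a fixed non-zero linear combination of the parameters.*

*(i) For accurate coefficients, with $u=\{\tau/(1-\tau)\}^\alpha$, the coverage tends to*
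$$
1-\frac{2u\{u-\cos(\pi\alpha)-(\pi\alpha)^{-1}\sin(\pi\alpha)\log u\}}{1-2u\cos(\pi\alpha)+u^2}<1-2\tau.\tag{4}
$$

*(ii) For fitted coefficients, the covariance matrix of the limiting measure has expectation $R_dI_p$, where*
$$
R_d\le\frac{d-p-1}{d-p-k-1}\prod_{i=1}^k\frac{i\nu}{i\nu+p},\qquad1\le k\le d-p-2.\tag{5}
$$
*The limit superior of the coverage is at most $\{2R_d/(\pi\tau)\}^{1/2}$. For fixed $p$ and $q$, $R_d$ is of exact order $d^{-p/\nu}$ as $d\to\infty$.*

The correct value of $R_d$ would be one. Extra summaries let the regression interpolate the draws that carry the weight, so the limiting coverage tends to zero as summaries are added.

## 4. Numerical Example

We evaluate the formulae above for $p=4$ and $d=19$, the dimensions of the $g$-and-$k$ example in Li & Fearnhead (2018a). No simulation is involved.

For the Epanechnikov kernel, beta integrals give $J(0)=8/5$, $J(1)=3\pi/8$ and $\rho_0=3/7$. The best efficiency of a faithful sampler is $25/64$, reached at acceptance rate $3/7$. By (2), an acceptance rate of 99% allows efficiency at most $0.0073$.

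Now take $a_n=n^{1/2}$, $\varepsilon_n=n^{-1/3}$ and a Student proposal with $\sigma_n=n^{-1/2}$. These rates satisfy the requirements of Li & Fearnhead (2018a) for both calibration and acceptance probability tending to one. Consistency requires $N/n^{\nu/6}\to\infty$. Table 1 gives the limits when $N\to\infty$ but $N=o(n^{\nu/6})$.

**Table 1.** *Limiting behaviour of Student proposals below the threshold*

| Degrees of freedom, $\nu$ | 2 | 4 | 8 | 20 |
|---|---|---|---|---|
| Equivalent independent draws, accurate coefficients | 1.5 | 2 | 3 | 6 |
| Coverage of a 95% interval, accurate coefficients | 0.40 | 0.59 | 0.75 | 0.87 |
| Upper bound on $R_d$, fitted coefficients | 0.051 | 0.25 | 0.57 | 0.89 |

## 5. Discussion

After regression adjustment, the acceptance rate is a poor guide to the efficiency of an importance sampler. If the target (1) is to be kept, the proposal should be as wide as the bandwidth. High acceptance is then compatible with non-vanishing efficiency only for the uniform kernel.

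Alternatively one can drop the weights, as Thornton et al. (2017) do. Under Conditions 1–5 with accurate coefficients, Lemma 1(b) and the law of large numbers show that the equally weighted $z_i$ converge weakly to $N(0,I_p)$, in probability, whenever $N\to\infty$. That algorithm no longer targets (1) at fixed $n$. Our results do not cover Metropolis–Hastings algorithms, whose acceptance rule involves a ratio of kernels.

## Appendix

### Proof of Results from Section 2

For a simulated pair $(\theta,s)$, define
$$
v=\frac{s-s_{\rm obs}}{\varepsilon_n},\qquad \tilde W=a_n\{s-s(\theta_0)-D(\theta-\theta_0)\},\qquad \zeta=-I_0^{1/2}\beta_0\tilde W,\qquad \eta=G\tilde W.
$$
Since $\beta_0D=I_p$, the adjusted value is
$$
z=\zeta-a_nI_0^{1/2}(\hat\beta-\beta_0)(s-s_{\rm obs}).\tag{6}
$$
Let $L_n(t)=E\{K(v)\mid t\}$ for $\theta\in\mathcal P$, and $L_n(t)=0$ otherwise.

**Lemma 1.** *Assume Conditions 1–4.*

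*(a) For each $k$, $E\{K(v)(1+\|t\|+\|\tilde W\|)^k\mid t\}$ is bounded uniformly in $n$ and $\theta\in\mathcal P$.*

*(b) Along any bounded sequence of values of $t$, $(\zeta,\eta)\to N(0,I_d)$ in distribution with all moments bounded, and $v-Dt\to0$ in probability.*

*(c) $L_n\to L$ almost everywhere, and uniformly on compact subsets of $T$. The density of $t$ under (1) converges to $\psi$ in $L^1$.*

*Proof.* Conditions 3(i) and 4 give
$$
\|t\|\le C(1+\|v\|+\|W\|),\qquad \|\tilde W-W\|\le Ca_n\varepsilon_n^2\|t\|^2.
$$
Part (a) follows from the decay of $K$ and the moments of $W$.

For bounded $t$, the second inequality gives $\tilde W-W\to0$. Part (b) follows because $\beta_0A\beta_0^T=I_0^{-1}$, $\beta_0AG^T=0$ and $v-Dt=(\tilde W-W_{\rm obs})/(a_n\varepsilon_n)$.

By (b), $L_n(t_n)\to L(t)$ whenever $t_n\to t\notin\partial T$. By (a), $L_n(t)\le C_k(1+\|t\|)^{-k}$ for all $k$. Condition 1 and dominated convergence complete (c). ∎

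*Proof of Proposition 1.* Given all the $\theta_i$ and $\chi_i$, the weights are fixed and the $s_i$ are independent. Each $z_i$ is a function of $\theta_i$ minus $I_0^{1/2}\hat\beta W_i$.

Conditioning on $\chi_i=1$ reweights the law of $W_i$ by $K(v_i)/L_n(t_i)$. By Lemma 1, this factor is bounded and tends to one in probability, uniformly for $t_i\in T_0$. The conditional variance of $e^Tz_i$ therefore tends to one uniformly for these draws. The result follows because a variance is at least the expected conditional variance. ∎

### Proof of Results from Section 3.1

The infinite-mean case of the next lemma is due to Kesten (1971). We need a bound for finite means, because the law of the weights changes with $n$.

**Lemma 2.** *Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed, non-negative, with $0<E\xi\le\infty$. Put $S_N=\xi_1+\cdots+\xi_N$ and $m(y)=E\min(\xi,y)$. For $b\ge1$,*
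$$
{\rm pr}(\xi_N\le bS_{N-1}\text{ for all }N>N_0\mid S_{N_0})\le\{m(bS_{N_0})/E\xi\}^{1/b}.
$$

*Proof.* Let $\bar F(y)={\rm pr}(\xi>y)$. The function $\varphi(y)=m(by)^{1/b}$ is concave, with right derivative $\varphi(y)\bar F(by)/m(by)$ at $y>0$. Bounding it by its tangent gives
$$
E\{\varphi(y+\xi)\mathbb 1(\xi\le by)\}\le\varphi(y)\left[1-\bar F(by)+\bar F(by)\frac{E\{\xi\mathbb 1(\xi\le by)\}}{m(by)}\right]\le\varphi(y).
$$
At $y=0$ the first and last expressions both vanish. Hence
$$
\varphi(S_N)\,\mathbb 1(\xi_k\le bS_{k-1}\text{ for }N_0<k\le N),\qquad N\ge N_0,
$$
is a non-negative supermartingale. Since $S_N\to\infty$, we have $\varphi(S_N)\to(E\xi)^{1/b}$. Fatou's lemma gives the result. ∎

*Proof of Theorem 1.* Put $b=x/(1-x)$, and let $\xi_i$ be the unnormalized weights, scaled to have mean one. A takeover at step $N$ is the event $\xi_N>bS_{N-1}$.

Take a compact $T_0\subset T\cap\{L<1\}$. By Lemma 1(c), $1-L_n$ is eventually bounded away from zero on $T_0$. Therefore ${\rm pr}(t_1\in T_0)\le C(1-p_{\rm acc})$. Moreover, $E\{\xi_1\mathbb 1(t_1\notin T_0)\}$ is the probability of $t\notin T_0$ under (1). Bounding $\min(\xi_1,y)$ by $\xi_1$ off $T_0$ and by $y$ on $T_0$, we obtain
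$$
E\,m(bS_{N_n})\le1-\int_{T_0}\psi+o(1)+CbN_n(1-p_{\rm acc}).
$$
By Lemma 2 and Jensen's inequality, the probability of no takeover after step $N_n$ has limit superior at most $(1-\int_{T_0}\psi)^{1/b}$. Enlarging $T_0$ proves (i).

At most one weight can exceed $x$, so by exchangeability a takeover at step $N$ has probability $r_{n,N}/N$. Apply (i) with $N_n$ equal to a constant $N_0$. This gives
$$
\sum_{N>N_0}N^{-1}\sup_{n\ge n_0}r_{n,N}\ge1-\psi_1^{1/b}>0
$$
for every $N_0$. The tails of the series do not tend to zero, which proves (ii).

For (iii), take $q_n\propto\pi L_n^{1/2}$. Since $L$ is almost everywhere zero or one, Lemma 1 and dominated convergence give
$$
p_{\rm acc}=\int\pi L_n^{3/2}\Big/\int\pi L_n^{1/2}\to1.
$$
The weights are proportional to $\xi_i=\chi_iL_n(t_i)^{-1/2}$, and these satisfy $\xi_i\ge\chi_i$ and $E\xi_i^2=1$. Let $H=\chi_2+\cdots+\chi_N$, which is binomial. Then
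$$
E\sum_iw_i^2\le NE(1+H)^{-2}\le2NE\frac1{(1+H)(2+H)}\le\frac2{(N+1)p_{\rm acc}^2}.\qquad∎
$$

### Proof of Results from Section 3.2

*Proof of Theorem 2.* Let $\phi$ be continuous, with $0\le\phi<1$ and compact support $T_0\subset T\cap\{\lambda L<1\}$. Put $g=\phi\{(1-\lambda L)/L\}^{1/2}$ on $T_0$ and $g=0$ elsewhere.

By Lemma 1(c), $g^2L_n\le1-\lambda L_n$ everywhere for large $n$. Given the past and $t_i$, the indicator $\chi_i$ has mean $L_n(t_i)$. Hence $E\sum_i\chi_ig(t_i)^2\le N(1-\lambda p_{\rm acc})$. The Cauchy–Schwarz inequality now gives
$$
\Big\{E\sum_iw_ig(t_i)\Big\}^2\le N(1-\lambda p_{\rm acc})\,E\sum_iw_i^2\mathbb 1(t_i\in T_0).
$$
By faithfulness, the left side tends to $(\int g\psi)^2$. This approaches $J(\lambda)^2$ as $\phi$ increases to one on $T\cap\{\lambda L<1\}$. Together with Proposition 1, this proves (i) and the upper bound in (ii).

For attainment, fix $\lambda<1$ and draw $t$ from the density proportional to $u_\lambda=\{L/(1-\lambda L)\}^{1/2}$. The acceptance rate tends to $\rho(\lambda)=\int Lu_\lambda/\int u_\lambda$. Give accepted draws weights proportional to $\omega_M=\min(1/u_\lambda,M)$, which is bounded above and away from zero. The law of large numbers shows that the weighted sample converges to the density proportional to $Lu_\lambda\omega_M$, and that
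$$
\frac N{N_{\rm eff}}\to\frac{\int u_\lambda\int Lu_\lambda\omega_M^2}{(\int Lu_\lambda\omega_M)^2}.
$$
Uniform integrability holds here because $N\sum_iw_i^2\le CN/\max(1,\sum_i\chi_i)$, which has bounded second moment.

Now let $M\to\infty$ sufficiently slowly with $n$. The sampler is then faithful. Since
$$
\int L/u_\lambda=\int\{L(1-\lambda L)\}^{1/2}=\{1-\lambda\rho(\lambda)\}\int u_\lambda,
$$
its efficiency $N_{\rm eff}/N$ tends to $\{1-\lambda\rho(\lambda)\}/J(\lambda)^2$. This attains the upper bound whenever $\rho=\rho(\lambda)$ for some $\lambda<1$.

The function $\rho(\lambda)$ is continuous, with $\rho(0)=\rho_0$. In the remaining case, therefore, $\rho>\rho(\lambda)$ for all $\lambda<1$, and the kernel is not uniform. If $\rho<1$, use the sampler above for a fraction $(1-\rho)/\{1-\rho(\lambda)\}$ of the draws. Make the other draws at $\theta_0$ and give them weight zero. The acceptance rate tends to $\rho$, and the limiting efficiency is at least $(1-\rho)/J(\lambda)^2$. Letting $\lambda\to1$ slowly gives at least $(1-\rho)/J(1)^2\ge{\rm eff}(\rho)$. If $\rho=1$, then ${\rm eff}(\rho)=0$, and it suffices to let the fraction tend to zero slowly. ∎

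### Proof of Results from Section 3.3

*Proof of Theorem 3.* Fix $N$. With probability tending to one all draws are accepted, and $\pi(\theta_i)\to\pi(\theta_0)$. So the weights converge in probability to the normalized values of $1/q(X_i)$. The mean of $1/q(X_i)$ is the volume of $\{q>0\}$, which is infinite. By Lemma 2, this limiting sequence has infinitely many takeovers almost surely. By the Borel–Cantelli lemma, their probabilities have infinite sum. Exchangeability and the portmanteau theorem give (i).

For (ii), put $\kappa=p/\gamma$, $\ell=\log N$ and $\omega_i=\exp(\|X_i\|_\Sigma^\gamma)$. The exponent has a gamma distribution with shape $\kappa$, so $\omega_i$ has density $(\log y)^{\kappa-1}/\{\Gamma(\kappa)y^2\}$ on $y>1$. Thus, as $y\to\infty$,
$$
E\{\omega\mathbb 1(\omega\le y)\}=\frac{(\log y)^\kappa}{\Gamma(\kappa+1)},\qquad E\min(\omega,y)^2=O\{y(\log y)^{\kappa-1}\}.\tag{7}
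$$

Let $\xi_i=\chi_i\omega_i\mathbb 1(\omega_i\le N^2)\pi(\theta_i)/\pi(\theta_0)$. The truncation changes the weights with probability $o(1/\ell)$, so we may use the $\xi_i$. On $\{\omega_i\le N^2\}$ we have $t_i\to0$ uniformly. There the acceptance probability and the prior ratio both tend uniformly to one.

Put $S=\xi_2+\cdots+\xi_N$ and $B_N=N\ell^\kappa/\Gamma(\kappa+1)$. By (7), the terms with $\omega_i\le B_N$ have a sum with mean $\{1+o(1)\}B_N$ and variance $O(B_N^2/\ell)$. The probability that any other term occurs is $O(1/\ell)$. Hence $S/B_N\to1$ in probability.

The terms with $\omega_i\le N$ also have total mean $\{1+o(1)\}B_N$, and their second moments sum to $O(N^2\ell^{\kappa-1})$. A sum of independent non-negative variables whose second moments sum to $m_2$ falls $y$ below its mean with probability at most $\exp\{-y^2/(2m_2)\}$ (Maurer, 2003). Therefore
$$
{\rm pr}(S<B_N/2)\le\exp(-\ell^{\kappa+1}/C)=o(N^{-2}).
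$$

Let $h(w)$ be either $w^2$ or $\mathbb 1(w>x)$, so that $h(w)\le4w^2$. Then
$$
\ell\,E\sum_ih(w_i)=\ell N\,Eh\{\xi_1/(\xi_1+S)\}+o(1).
$$
The event $S<B_N/2$ contributes $o(1)$. On its complement, (7) shows that $\omega_1<N^{1/2}$ contributes $o(1)$. On the remaining range, substitute $\omega_1=B_Ny$. The law of $\omega_1$, multiplied by $\ell N$, becomes
$$
\kappa\{\log(B_Ny)/\ell\}^{\kappa-1}y^{-2}\,dy.
$$
The expression in braces lies in $[1/2,2]$ and tends to one. The conditional expectation of $h\mathbb 1(S\ge B_N/2)$ is at most $C\min(y^2,1)$, and tends to $h\{y/(1+y)\}$ for almost every $y$. Dominated convergence gives
$$
\ell\,E\sum_ih(w_i)\to\kappa\int_0^\infty h\{y/(1+y)\}\,y^{-2}\,dy.
$$
For the two choices of $h$, the integral equals $1$ and $(1-x)/x$. ∎

For Theorem 4, let $h_n=\sigma_nN^{1/\nu}$ if $c<\infty$, and $h_n=\varepsilon_n$ if $c=\infty$. In both cases $h_n/\sigma_n\to\infty$, $a_nh_n\to\infty$ and $h_n=O(\varepsilon_n)$. Put $y_i=(\theta_i-\theta_0)/h_n$.

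**Lemma 3.** *Under the assumptions of Theorem 4, $\sum_iw_i\delta_{(y_i,\zeta_i,\eta_i)}$ converges in distribution. The limit is $\sum_jP_j\delta_{(Y_j,Z_j,V_j)}$ if $c<\infty$, and $\psi\otimes N(0,I_d)$ if $c=\infty$.*

*Proof.* The points $y_i$ have intensity $\lambda_n(y)=Nh_n^pq_n(\theta_0+h_ny)$. By (3), uniformly on $\|y\|\ge\delta$ for each $\delta>0$,
$$
\lambda_n(y)=\{1+o(1)\}\,N(\sigma_n/h_n)^\nu q_\infty(y).\tag{8}
$$
The factor $N(\sigma_n/h_n)^\nu$ equals one if $c<\infty$, and diverges otherwise.

Write $\pi_n(y)=\pi(\theta_0+h_ny)/\pi(\theta_0)$. For continuous $f$ of polynomial growth, set
$$
M_n(f)=\sum_i\chi_i\frac{\pi_n(y_i)}{\lambda_n(y_i)}f(y_i,\zeta_i,\eta_i).
$$
The measure in the lemma is $M_n/M_n(1)$. Define
$$
M(f)=\sum_j\frac{f(Y_j,Z_j,V_j)}{q_\infty(Y_j)}\quad(c<\infty),\qquad M(f)=\int L(y)\,Ef(y,Z,V)\,dy\quad(c=\infty),
$$
where $(Z,V)$ is standard normal. We show that $M_n(f)\to M(f)$ in distribution by splitting the range of $y$ into three parts.

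On $\|y\|<\delta$, Lemma 1(a) bounds the expected absolute contribution by $C\delta^p$.

On $\|y\|>1/\delta$, if $c<\infty$ then (8) shows that any point occurs with probability $O(\delta^\nu)$. If $c=\infty$, Lemma 1(a) gives $E\{K(v)|f|\mid y\}\le C\|y\|^{-p-1}$, so the expected absolute contribution is $O(\delta)$. The same inner and outer bounds hold for $M$.

It remains to treat the annulus $\mathcal A=\{\delta\le\|y\|\le1/\delta\}$. If $c=\infty$, the mean of its contribution converges to the corresponding part of $M(f)$, by Lemma 1(b). Its variance is at most $C\sup_{\mathcal A}\lambda_n^{-1}$, which tends to zero. If $c<\infty$, its characteristic function at $u$ is
$$
\left[1+\frac1N\int_{\mathcal A}\lambda_n\,E\{K(v)(e^{{\rm i}u\pi_nf/\lambda_n}-1)\mid y\}\,dy\right]^N.
$$
By Lemma 1(b), $K(v)\to L(cy)$ in probability for almost every $y$. With (8) and bounded convergence, the display tends to
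$$
\exp\left[\int_{\mathcal A}q_\infty(y)L(cy)\,E\{e^{{\rm i}uf(y,Z,V)/q_\infty(y)}-1\}\,dy\right].
$$
This is the characteristic function of the corresponding part of $M(f)$.

Letting $\delta\to0$ proves the claim, and linearity in $f$ gives joint convergence. Since $0<M(1)<\infty$ almost surely, the normalized integrals converge too. They include the third absolute moment, which gives tightness in the Wasserstein metric of order two. The bounded continuous $f$ identify the limit. ∎

*Proof of Theorem 4.* Let $Q_n$ be the $d\times d$ matrix with row blocks $\beta_0/h_n$ and $a_nG$. It is invertible, with $\|Q_n^{-1}\|=O(\varepsilon_n)$. Put
$$
u_i=Q_n(s_i-s_{\rm obs})=\left(y_i-\frac{I_0^{-1/2}\zeta_i+\beta_0W_{\rm obs}}{a_nh_n},\ \ \eta_i-GW_{\rm obs}\right).
$$
This is an affine function of $(y_i,\zeta_i,\eta_i)$, and it converges to the map $(y,\zeta,\eta)\mapsto(y,\eta-V_0)$. By (6),
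$$
z_i=\zeta_i-\hat Bu_i,\qquad \hat B=a_nI_0^{1/2}(\hat\beta-\beta_0)Q_n^{-1}.
$$

For accurate coefficients, $\hat B\to0$ in probability. For fitted coefficients, equivariance of least squares shows that $\hat B$ is the weighted slope of $\zeta_i$ on $u_i$. This is a continuous function of the first two weighted moments wherever the covariance of the regressors is non-singular.

That covariance is non-singular in both limits of Lemma 3. For $c=\infty$ this is immediate, and the limiting slope is zero by independence. For $c<\infty$, the intensity is not integrable at zero, so there are infinitely many $U_j$. They are in general position almost surely, and all have positive weight. Parts (i) and (ii) follow from Lemma 3 and the continuous mapping theorem.

If $c=0$, the masses $1/q_\infty(Y_j)$ form a Poisson process on $(0,\infty)$. By homogeneity, the expected number exceeding $u$ is
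$$
\int_{q_\infty<1/u}q_\infty=Cu^{-\nu/(\nu+p)}.
$$
They are therefore the jumps of an $\alpha$-stable subordinator on a unit interval. Their ranked normalized values have the Poisson–Dirichlet law with parameters $(\alpha,0)$ (Pitman & Yor, 1997), which proves (iii). ∎

*Proof of Proposition 2.* The proof of Lemma 3 uses only boundedness of $W_{\rm obs}$ and $(\mu_n-\theta_0)/\sigma_n$, and its limit depends on neither. With random data, that convergence therefore holds jointly with $W_{\rm obs}\to N(0,A)$, and the two limits are independent. The standardized true value is $-I_0^{1/2}\beta_0W_{\rm obs}$. Its limit $Z_0$ is standard normal, and is independent of $V_0$ and the marked Poisson process. Let the unit vector $e$ represent the linear combination on the standardized scale.

For (i), let $F$ be the limiting mass of $\{z:e^Tz\le e^TZ_0\}$. The boundary carries no mass. The normal measure $U$ of this half-space is uniform on $(0,1)$. The unnormalized masses of the half-space and its complement are distributed as $U^{1/\alpha}S$ and $(1-U)^{1/\alpha}S'$, where $S$ and $S'$ are independent copies of a positive $\alpha$-stable variable, independent of $U$. Thus
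$$
\{F/(1-F)\}^\alpha=YU/(1-U),\qquad Y=(S/S')^\alpha.
$$
The density of $Y$ on $(0,\infty)$ is (Lamperti, 1958)
$$
\frac{\sin(\pi\alpha)}{\pi\alpha\{y^2+2y\cos(\pi\alpha)+1\}}.
$$
The law of $F$ is continuous and symmetric about $1/2$, so the coverage tends to
$$
1-2\,{\rm pr}(F\le\tau)=1-2E\{u/(u+Y)\}.
$$
With $c_\alpha=\cos(\pi\alpha)$, partial fractions give
$$
\int_0^\infty\frac{dy}{(y+u)(y^2+2c_\alpha y+1)}=\frac{-\log u+(u-c_\alpha)\pi\alpha/\sin(\pi\alpha)}{1-2c_\alpha u+u^2},
$$
which yields the formula in (4).

For the inequality, note that $Y$ and $1/Y$ have the same law. For $u<1$, the average of $u/(u+y)$ and $u/(u+1/y)$ is at least $u/(1+u)$, because this reduces to $(1-u)(y-1)^2\ge0$. Finally $u/(1+u)>\tau$, since $\alpha<1$.

For (ii), let $H$ be the orthogonal projection in $\ell^2$ onto the columns of the array with rows $P_j^{1/2}(1,U_j^T)$. Given the weights and regressors, the residual covariance has expectation $\sum_jP_j(1-H_{jj})I_p$. Here $0\le H_{jj}\le1$ and $\sum_jH_{jj}=d+1$. So $R_d$ is at least the expected mass outside the $d+1$ largest atoms. The $j$th largest mass is proportional to the $j$th arrival time of a unit Poisson process raised to the power $-1/\alpha$. Since $1/\alpha-1=p/\nu$, the strong law and Fatou's lemma give $\liminf_{d\to\infty}d^{p/\nu}R_d>0$.

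For the upper bound, list the atoms in size-biased order. The stick-breaking fractions are independent ${\rm Beta}(1-\alpha,i\alpha)$ variables (Pitman & Yor, 1997). Hence
$$
E\sum_{j>k}P_j=\prod_{i=1}^k\frac{i\nu}{i\nu+p}.
$$
Let $g\in\mathbb R^{d-p}$ be the vector of least norm with $g^TV_j=e^TZ_j$ for $j\le k$. The mean of an inverse Wishart matrix gives $E\|g\|^2=k/(d-p-k-1)$. The predictor $g^TV_j$ is affine in $U_j$, so least squares does at least as well. Since $g$ is independent of the weights and the remaining marks,
$$
R_d\le(1+E\|g\|^2)\,E\sum_{j>k}P_j.
$$
This is (5). Taking $k=\lfloor(d-p)/2\rfloor$ gives $R_d=O(d^{-p/\nu})$.

By Chebyshev's inequality, the credible interval lies within $\tau^{-1/2}$ standard deviations of the mean of the output. The variable $e^TZ_0$ is independent of the limiting output and has density at most $(2\pi)^{-1/2}$. The portmanteau theorem and Jensen's inequality bound the limit superior of the coverage by $2(2\pi)^{-1/2}(R_d/\tau)^{1/2}$. ∎

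## References

Beaumont, M. A., Zhang, W. & Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics* **162**, 2025–35.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10**, 323–31.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–135.

Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Am. Math. Soc.* **73**, 95–107.

Fearnhead, P. & Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. *J. R. Statist. Soc. B* **74**, 419–74.

Frazier, D. T., Martin, G. M., Robert, C. P. & Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

Kesten, H. (1971). Solution to Advanced Problem 5716. *Am. Math. Monthly* **78**.

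Kong, A. (1992). A note on importance sampling using standardized weights. Technical Report 348, Department of Statistics, University of Chicago.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Am. Math. Soc.* **88**, 380–7.

Li, W. & Fearnhead, P. (2018a). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* **105**, 301–18.

Li, W. & Fearnhead, P. (2018b). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* **105**, 285–99.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**, article 15.

Pitman, J. & Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

Thornton, S., Li, W. & Xie, M. (2017). An effective likelihood-free approximate computing method with statistical inferential guarantees. arXiv:1705.10347.

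Wolpert, R. L. & Schmidler, S. C. (2012). α-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statist. Sinica* **22**, 1233–51.
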